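# Modulating robustness without counting parameters: discrete-time linear feedback of any order under a decay margin

Claude

*Autonomous unpublished manuscript*

**Abstract—** Scenario design trades robustness for performance by sampling plants and discarding the least favorable ones. Its a priori guarantees depend on the number of design parameters, and are lost when the controller order is free. This paper shows that, for discrete-time linear time-invariant feedback with an $H_2$ or $H_\infty$ cost, a decay margin can replace the number of parameters. Suppose that a controller meets an exponentially weighted specification, with closed-loop poles inside radius $1-\eta$, on all but a fraction $\gamma-\epsilon$ of $N$ independently sampled plants. If $N$ is of order $\gamma/(\eta\epsilon^2)$, up to logarithmic factors, then with high confidence the controller is stabilizing and meets the unweighted specification, within a factor $1+\eta$, on all but a fraction $\gamma$ of the plants.

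No convexity is assumed, and no bound is placed on the orders or gains of the plants and the controller. The constant in the bound is not explicit, but it depends only on the numbers of control inputs and measurements. For small $\eta$ and $\gamma$, every design method needs of order $\gamma/(\eta\epsilon^2)$ samples in the worst case, already for fourth-order plants.

## I. INTRODUCTION

A controller that must work for every plant in an uncertainty set is often dictated by a handful of them. Campi [1] proposed to sample the plants, drop the most troublesome samples, and bound the fraction of all plants on which the resulting design fails. The bound holds whichever samples are dropped. It requires a convex program, and it deteriorates with the number $d$ of design variables.

Feedback design for a family of plants is not of this kind in general. The stabilizing controllers do not form a convex set, and the order needed to stabilize several plants cannot be bounded in terms of their orders [2]. This paper gives a guarantee that needs neither convexity nor a bound on $d$.

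### A. Robust feedback programs

Each uncertainty instance $\delta\in\Delta$ specifies a real discrete-time plant

$$
\begin{aligned}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t,\\
e_t&=C_1x_t+D_{11}w_t+D_{12}u_t,\\
y_t&=C_2x_t+D_{21}w_t,
\end{aligned}
$$

with $p$ control inputs $u$ and $q$ measurements $y$. The sizes of $x,w,e$ are finite, but they may depend on $\delta$ and need not be bounded. A *controller* $K$ is any real, finite-dimensional, causal, linear time-invariant state-space system from $y$ to $u$. Its state matrix is $A_K$.

Transfer functions are written in the delay variable $\lambda$. Let $A_{\rm cl}$ be the closed-loop state matrix, whose eigenvalues we call the closed-loop poles, and let $T(\lambda)$ be the closed-loop transfer matrix from $w$ to $e$. Fix either the $H_2$ or the $H_\infty$ norm. For $0<\rho\le1$, set

$$
J_\rho(\delta,K)=
\begin{cases}
\|T(\cdot/\rho)\|&\text{if all closed-loop poles have modulus}<\rho,\\
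+\infty&\text{otherwise.}
\end{cases}
$$

Thus $J:=J_1$ is the usual cost, and $J_\rho\ge J$ is the classical cost with a prescribed degree of stability [3]. The robust program is

$$
\mathrm{RP}:\quad\min_{K,\ \ell>0}\ \ell\quad\text{subject to: }J(\delta,K)\le\ell,\quad\forall\delta\in\Delta .
$$

*Example 1 (three special cases):* The feed-forward problem of [1] has $p=q=1$, $y=w$, $e=u/(1+\delta\lambda)-w$, and the $H_2$ norm. There the filter is $1+\alpha\lambda$, while here it may have any order. LQG design is obtained by collecting the noises in $w$ and the weighted state and input in $e$. For $e=0$, RP is the simultaneous stabilization problem.

### B. Randomized approach

Draw $\delta^{(1)},\dots,\delta^{(N)}$ independently from a probability $\Pr$ on $\Delta$. Fix a margin $\eta\in(0,1)$ and consider

$$
\mathrm{RP}^{\eta}_{N,k}:\quad\min_{K,\ \ell>0}\ \ell\quad\text{subject to: }J_{1-\eta}(\delta^{(i)},K)\le\ell\ \text{ for at least }N-k\text{ indices }i .
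$$

For convex programs, the bound of [1] was improved in [4], and again in [5] for a particular removal scheme. These bounds depend on $d$. Statistical learning theory covers nonconvex designs [6], [7], with sample sizes that again grow with the number of controller parameters. Nonconvex scenario theory [8] and its recent sharpening [9] certify a design through an observed complexity, which they do not bound in advance for the present problem. The PAC-Bayes bounds of [10] concern static gains of bounded norm.

We show that $1/\eta$ plays the role of $d$ in $\mathrm{RP}^\eta_{N,k}$, up to logarithms and a constant depending on $p,q$. To our knowledge, this is the first distribution-free a priori guarantee for feedback design that is independent of the orders and gains of both plant and controller.

The link between simultaneous stabilization and omitted values of analytic functions is well known [2]. Our proof combines it with a theorem of H. Cartan [11] and with two ideas from learning theory, inference [13] and disambiguation [14].

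## II. VIOLATION RESULTS

The plant data are assumed to be measurable in $\delta$, and probabilities are completed. Since the designs $(K,\ell)$ range over a countable union of Euclidean spaces, the events below are measurable.

**Theorem 1:** For every $p,q$ there is a constant $\kappa=\kappa(p,q)$ with the following property. Let $\eta,\gamma,\beta\in(0,1)$. Let the integers $N\ge1$ and $k\ge0$ satisfy $\epsilon:=\gamma-k/N>0$ and

$$
\frac{N\epsilon^2}{16\gamma}\ \ge\ \frac{\kappa}{\eta}\ln^2\frac{2N}{\eta}+\ln\frac2\beta. \tag{1}
$$

Then, for any $\Pr$, with probability at least $1-\beta$, every feasible pair $(K,\ell)$ of $\mathrm{RP}^\eta_{N,k}$ satisfies

$$
\Pr\{\delta:\ J(\delta,K)>(1+\eta)\ell\}\le\gamma. \tag{2}
$$

*Proof:* see Appendices A–D.

*Remark 1:* An unstable loop has $J=\infty$, so (2) includes stabilization of a fraction $1-\gamma$ of the plants. The statement covers all feasible pairs at once. The order and structure of the controller, the discarded samples and the level $\ell$ may therefore be chosen after seeing the data, by any method. Condition (1) holds as soon as

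$$
N\ge C(p,q)\,\frac{\gamma}{\epsilon^2}\Big(\frac1\eta\ln^2\frac{2}{\eta\epsilon}+\ln\frac2\beta\Big)
$$

for a suitable constant $C(p,q)$.

*Remark 2:* One might try to prove Theorem 1 by truncating impulse responses and counting coefficients. The number of terms to keep depends on the closed-loop gains, and a pole condition does not bound these. For example, the plant $1-(1-2\lambda)^{-n}$ with $u=y$ has all closed-loop poles at the origin, yet its sensitivity $(1-2\lambda)^n$ peaks at $3^n$.

We use a different property. At each $\lambda$, the table of characteristic polynomials, with one row per plant and one column per controller, has rank at most $\binom{p+q}{q}$, whatever the orders. Such a table cannot contain arbitrary patterns of stable and unstable entries when a margin separates the two.

### A. Comparison with chance-constrained optimization

Restrict $K$ to any nonempty class of controllers, possibly the class of all of them. Let $\ell^*_{N,k}$ be the infimum of $\mathrm{RP}^\eta_{N,k}$ over this class, and let $\ell^*_\gamma$ be the infimum over the same class of

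$$
\mathrm{CCP}^\eta_\gamma:\quad\min_{K,\ \ell>0}\ \ell\quad\text{subject to: }\Pr\{J_{1-\eta}(\delta,K)>\ell\}\le\gamma .
$$

The next statement follows by the binomial argument used for the cost in [4].

**Theorem 2:** Under the conditions of Theorem 1, if $2\epsilon\le\gamma$, then $\ell^*_{N,k}\le\ell^*_{\gamma-2\epsilon}$ with probability at least $1-\beta$.

*Proof:* see Appendix D.

Hence, with confidence $1-2\beta$, an optimal or nearly optimal sampled design has violation at most $\gamma$ in the sense of (2), and competes with the best design that has margin $\eta$ and violation $\gamma-2\epsilon$. No other method can do this with substantially fewer samples.

**Theorem 3:** There are absolute constants $c,\eta_0>0$ with the following property. Let $0<\eta\le\eta_0$, $0<\epsilon\le\gamma<1/9$, and

$$
N\le c\,\frac{pq\,\gamma}{\eta\,\epsilon^2}.
$$

For every rule, possibly randomized, that maps $N$ plants to a controller, there is a probability $\Pr$ on finitely many plants of order at most four such that:

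1. some controller places all closed-loop poles inside radius $1-\eta$ for a fraction at least $1-\gamma+\epsilon$ of the plants;
2. with probability at least $1/7$, the controller returned by the rule fails to stabilize a fraction greater than $\gamma$.

*Proof:* see Section III.

For fixed $p,q,\beta$, the upper and lower bounds differ only by a squared logarithm. Taking $\epsilon=\gamma$ and letting $\eta\to0$ shows that a margin is indispensable. Without one, no sample size works for all distributions, even for simultaneously stabilizable scalar plants of order four.

*Remark 3:* The proof uses Cartan's theorem as a compactness statement and gives no numerical value for $\kappa$. Whether $\kappa$ can be polynomial in $p,q$ is left open. The results concern sample size only, and do not provide an efficient algorithm for $\mathrm{RP}^\eta_{N,k}$. A numerical certificate for a given controller can be obtained from fresh samples. Theorem 1 adds that designs will be good enough to earn such a certificate after a number of design samples that does not grow with their order.

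## III. A FOURTH-ORDER EXAMPLE

We prove Theorem 3 using plants with one slightly unstable resonance of uncertain frequency and sign. Only stabilization matters, so we take $e=0$. Write $P_{22}$ for the transfer matrix from $u$ to $y$. All $O(\cdot)$ constants in this section are absolute.

By Montel's theorem, the holomorphic functions in $|s-2|<1$ that omit $-\pi\mathrm i$ and $3\pi\mathrm i$ and equal $\pi\mathrm i$ at $s=2$ are equicontinuous at $2$. Fix $\tau\in(0,1)$ so that each of them differs from $\pi\mathrm i$ by less than $\pi$ at $s=2+\tau$. Set

$$
a_0(s)=\frac{s-2}{s+2},\qquad n_0(s)=\frac{s-2-\tau}{s+2},\qquad b_0(s)=\frac{n_0(s)}{s+2}.
$$

Let $R=1/(1-\eta)$ and $h=R-1$, with $\eta$ small. For a unit complex number $\omega$ with argument in $[\pi/3,2\pi/3]$, put

$$
s=\frac{R-\bar\omega\lambda}{h},\qquad\tilde s=\frac{R-\omega\lambda}{h}.
$$

Both have nonnegative real part for $|\lambda|\le R$. Define the real-rational functions of $\lambda$

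$$
a=a_0(s)a_0(\tilde s),\qquad
b=n_0(s)n_0(\tilde s)\Big(\frac{\bar\omega\lambda}{s+2}+\frac{\omega\lambda}{\tilde s+2}\Big).
$$

With $Q=(s+2)^2(\tilde s+2)^2$, the polynomials $aQ$ and $bQ$ have degree at most four. Moreover $a(0)\ne0$ and $b(0)=0$. So $b/a$ has a four-state realization without feedthrough, with $\det(I-\lambda A)$ proportional to $aQ$.

A *site* is a choice of $\omega$ and of one entry of $P_{22}$. The two plants $P^\pm$ of a site have $\mp b/a$ in that entry and zeros elsewhere. If $K_*$ is the entry of $K$ in the transposed position, then

$$
\det(I-\lambda A_{\rm cl})=\text{const}\cdot Q\,\det(I-\lambda A_K)\,(a\pm bK_*). \tag{3}
$$

Let $P^0$ be the zero plant, with no state.

**No controller stabilizes $P^0$, $P^+$ and $P^-$.** Suppose one does. Stabilization of $P^0$ makes $K_*$ holomorphic in $|\lambda|<1$. This disc contains the set $|s-2|<1$, on which

$$
f=\frac{a+bK_*}{a-bK_*}
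$$

is then holomorphic and zero-free. In that set, $f=-1$ exactly where $a=0$, that is, only at $s=2$. The branch of $\log f$ equal to $\pi\mathrm i$ at $s=2$ therefore omits $-\pi\mathrm i$ and $3\pi\mathrm i$. But $b=0$ at $s=2+\tau$, so $\log f\in2\pi\mathrm i\mathbb Z$ there. This contradicts the choice of $\tau$.

**Signs at different sites can be chosen independently.** Choose $\zeta>2$ so that $U=(s+2)/(s+\zeta)$ agrees with $a_0$ at $2+\tau$. Then $(U-a_0)/b_0$ is proper, with no poles in $\operatorname{Re}s\ge0$, and $|U|\ge2/\zeta$ there. Put

$$
c_0=\frac{U-a_0}{b_0\,(1+s/W)^2}.
$$

Since $U-a_0$ vanishes at infinity, $a_0+b_0c_0\to U$ uniformly on the half-plane as $W\to\infty$. Fix $W$ large enough that, for $\operatorname{Re}s\ge0$,

$$
|a_0+b_0c_0|\ge1/\zeta. \tag{4}
$$

On this half-plane, $b_0=O((1+|s|)^{-1})$ and $c_0=O((1+|s|)^{-2})$.

Take as many frequencies $\omega_1,\dots,\omega_n$ as fit in the allowed arc with angular spacing $Mh$, where $M\ge2$. Then $1/(Mh)\le n=O(1/h)$. Use a subscript $l$ for quantities associated with $\omega_l$. Given signs $\sigma_l$ for one entry of $P_{22}$, choose

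$$
K_*=\sum_l\sigma_l\big(c_0(s_l)+c_0(\tilde s_l)\big).
$$

This function is real-rational and has no poles in $|\lambda|\le R$.

Let $|\lambda|\le R$ and $\operatorname{Im}\lambda\ge0$. Then $|\tilde s_l|\ge1/(2h)$. Using $\bar\omega_l\lambda=1+h-hs_l$, we get

$$
a_l=a_0(s_l)+O(h),\qquad b_l=b_0(s_l)+O(h).
$$

Also $|s_l|+|s_{l'}|\ge M|l-l'|/2$. If $l_*$ minimizes $|s_l|$, it follows that $|s_l|\ge M|l-l_*|/4$. Hence $K_*=\sigma_{l_*}c_0(s_{l_*})+O(M^{-2}+h)$, while $b_0(s_l)=O(1/M)$ for $l\ne l_*$. For every $l$, therefore,

$$
a_l+\sigma_lb_lK_*=a_0(s_l)+b_0(s_l)c_0(s_l)+O(M^{-1}+h).
$$

By (4), this is nonzero for a large absolute $M$ and all $\eta\le\eta_0$. The lower half-disc follows by conjugation.

Design each entry of $K$ in this way and take a minimal realization. We obtain $D=pqn\ge pq/(2M\eta)$ sites. By (3), for any choice of one sign per site, a single controller achieves margin $\eta$ on $P^0$ and on all the chosen plants.

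**The signs must be learned.** We use Assouad's method [15]. Put

$$
\mu=2\gamma+6\epsilon,\qquad\xi=8\epsilon/\mu\le1.
$$

For $\sigma\in\{\pm\}^D$, give $P^0$ mass $1-\mu$. At each site, give mass $\mu(1+\xi)/(2D)$ to the plant with the sign prescribed by $\sigma$, and mass $\mu(1-\xi)/(2D)$ to the other. Statement 1 holds because $\mu(1-\xi)/2=\gamma-\epsilon$.

A controller that does not stabilize $P^0$ fails on mass at least $1-\mu>\gamma$. Any other controller stabilizes at most one plant per site. Regard the sign of that plant as a guess of the corresponding component of $\sigma$, and guess $+$ in all remaining cases. If a fraction $\varphi$ of the guesses is wrong, this controller fails on mass at least $\gamma-\epsilon+8\epsilon\varphi$. In either case, $\varphi>1/8$ implies failure on mass greater than $\gamma$.

Two distributions that differ in one sign have Hellinger affinity at least $1-\mu\xi^2/D$. Their $N$-fold products are thus at total variation distance at most $(2N\mu\xi^2/D)^{1/2}$. This is at most $1/2$ if $N\le\gamma D/(256\epsilon^2)$.

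For uniformly random $\sigma$, each guess is then wrong with probability at least $1/4$. So $\mathbb E\varphi\ge1/4$ for some fixed $\sigma$, and $\varphi>1/8$ has probability at least $1/7$. Theorem 3 follows with $c=1/(512M)$. ∎

## APPENDIX

### A. Three facts about holomorphic functions

Let $\mathbb D$ be the open unit disc. We use the following part of Cartan's theorem [11]; see [12] for a modern statement.

*Cartan's theorem.* Let $n\ge3$, and consider a sequence of $n$-tuples of zero-free holomorphic functions in $\mathbb D$ with $f_1+\dots+f_n=0$. There are a subsequence, a set of indices $S$, and $b\in S$ such that, along the subsequence, the ratios $f_a/f_b$, $a\in S$, are uniformly bounded on compact sets and $\sum_{a\in S}f_a/f_b\to0$ uniformly on compact sets.

**Lemma 1:** For each $n\ge3$ there is $M$ such that any $n$ zero-free holomorphic functions in $\mathbb D$ with sum zero include two, $f_a$ and $f_b$ with $a\ne b$, for which $1/M\le|f_a/f_b|\le M$ on $|z|\le1/2$.

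*Proof:* Otherwise, take a counterexample for each $M=1,2,\dots$ and apply Cartan's theorem. Along a further subsequence, $f_a/f_b\to g_a$ locally uniformly for $a\in S$. Since $\sum_{a\in S\setminus\{b\}}g_a=-1$, some $g_a$ with $a\ne b$ is not identically zero. It is zero-free by Hurwitz's theorem. Thus $|f_a/f_b|$ is eventually bounded above and below on $|z|\le1/2$, a contradiction. ∎

The next estimate is a variant of a two-function lemma that also goes back to [11].

**Lemma 2:** For each $\tau\in(0,1)$ there is $s\in(0,1/20)$ with the following property. Let $g,h$ be holomorphic in $\mathbb D$, with $|g|\le1$ and $\sigma:=\max_{|z|\le s}|g|>0$. If $|h(z_0)|\ge1$ for some $|z_0|\le\tau s/20$, then

$$
\max_{|z|=\tau s}|gh|\ge\sigma^{3/2}.
$$

*Proof:* Choose $s$ so that $\ln(1/(\tau s))\le\frac65\ln(1/(20s))$. Let $\mu(t)$ be the mean of $-\ln|g|$ on $|z|=t$. The function $-\ln|g|$ is nonnegative and superharmonic. Its Poisson inequality on the circle of radius $20s$ gives $\ln(1/\sigma)\ge\frac{19}{21}\mu(20s)$.

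The function $\mu$ is nonnegative and concave in $\ln t$ on $0<t<1$. So $\mu(t)/\ln(1/t)$ is nondecreasing, and $\mu(\tau s)\le\frac65\mu(20s)$.

Finally, the Poisson inequality for $\ln|h|$ on the circle of radius $\tau s$ gives

$$
0\le\ln|h(z_0)|\le\ln\max_{|z|=\tau s}|gh|+\tfrac{21}{19}\mu(\tau s).
$$

The claim follows because $\frac65(\frac{21}{19})^2<\frac32$. ∎

**Lemma 3:** For each $m\ge0$ there are $r_m,\alpha_m\in(0,1/2]$ with the following property. Let $E$ be a holomorphic square matrix of size $2m+1$ in $\mathbb D$, of rank at most $m$ at every point. If all off-diagonal entries are bounded by $\alpha_m$ in $\mathbb D$, then some diagonal entry has modulus less than $1$ throughout $|z|\le r_m$.

*Proof:* For $m=0$, take $r_0=\alpha_0=1/2$. For $m\ge1$, take $s$ from Lemma 2 with $\tau=r_{m-1}$, and set

$$
r_m=\tau s/20,\qquad\alpha_m=\alpha_{m-1}^2/16.
$$

Suppose that every diagonal entry reaches modulus $1$ in $|z|\le r_m$. Let $\sigma$ be the largest modulus of an off-diagonal entry on $|z|\le s$. If $\sigma=0$, then $E$ is diagonal and has full rank at a generic point, which is impossible. So $0<\sigma\le\alpha_m$. Let $g=E_{ab}$, $a\ne b$, attain $\sigma$, and define

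$$
E'_{ij}=gE_{ij}-E_{ib}E_{aj},\qquad i,j\notin\{a,b\}.
$$

This matrix has size $2m-1$. Its rank is at most $m-1$ wherever $g\ne0$, and hence everywhere. Its off-diagonal entries are bounded by $2\sigma^2$ on $|z|\le s$. By Lemma 2, each diagonal entry reaches modulus $\sigma^{3/2}-\sigma^2\ge\sigma^{3/2}/2$ on $|z|=\tau s$.

Thus $2\sigma^{-3/2}E'(sz)$ has off-diagonal entries bounded by $4\sqrt\sigma\le\alpha_{m-1}$ in $\mathbb D$, while all its diagonal entries reach modulus $1$ in $|z|\le r_{m-1}$. This contradicts the case $m-1$. ∎

### B. Arrays of low rank

An *array of rank at most $m$* has finitely many rows $i$ and any number of columns $j$. Each entry is a pair of holomorphic functions

$$
\chi_{ij}:\mathbb D\to\mathbb C,\qquad\Psi_{ij}:\mathbb D\to X_i,
$$

where $X_i$ is a finite-dimensional complex normed space. At each $z$, the columns must span a subspace of $\prod_i(\mathbb C\times X_i)$ of dimension at most $m$.

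Let $m\ge2$, and put $\alpha=\alpha_{m+1}$, $r=r_{m+1}/4$ and $H=4/\alpha$. Call an entry

- *safe* if $\chi_{ij}$ is zero-free and $\|\Psi_{ij}\|\le|\chi_{ij}|$ throughout $\mathbb D$;
- *unsafe* if $\|\Psi_{ij}(z)\|\ge H|\chi_{ij}(z)|$ for some $|z|\le r$.

An entry may be neither, but it cannot be both. A set of rows is *shattered* if, for each of its subsets $S$, some column is unsafe on $S$ and safe on the rest of the set.

**Proposition 1:** There is $d_m$, depending only on $m$, such that no array of rank at most $m$ has a shattered set of more than $d_m$ rows.

*Proof:* Suppose that the rows $1,\dots,n$ are shattered. For each subset $S$ keep one corresponding column, also denoted by $S$.

*Step 1: a fixed fraction of the entries is nearly a product.* Choose rows $i_0,\dots,i_m$ and columns $S_0,\dots,S_m$ independently and uniformly. With probability at least $2^{-(m+1)^2}$, all the entries $(i_a,S_b)$ are safe.

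The determinant of $[\chi_{i_aS_b}]$ vanishes identically. On the event just described, its expansion is a sum of $(m+1)!$ zero-free functions. By Lemma 1, there are permutations $\pi\ne\pi'$ such that

$$
Q=\prod_a\frac{\chi_{i_aS_{\pi(a)}}}{\chi_{i_aS_{\pi'(a)}}}
$$

satisfies $1/M\le|Q|\le M$ on $|z|\le1/2$, with $M$ depending only on $m$.

By Montel's theorem, there is a finite list of zero-free holomorphic functions in $|z|<1/2$, depending only on $m$, such that every such $Q$ satisfies

$$
|Q/g-1|\le\alpha/2\quad\text{on }|z|\le1/4 \tag{5}
$$

for some $g$ in the list. We can therefore fix $\pi,\pi',g$ so that the event "all entries are safe and (5) holds" has probability at least $c_m>0$, a constant depending only on $m$.

Choose $a$ with $b:=\pi(a)\ne\pi'(a)$. Fix all the random choices except $i=i_a$ and $S=S_b$, in such a way that the conditional probability of the event is at least $c_m$. Call $(i,S)$ *good* if the event then occurs.

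The numerator of $Q$ depends on $i,S$ only through $\chi_{iS}$. The denominator has one factor that depends on $i$ alone and one that depends on $S$ alone. Absorbing $g$ and the fixed factors, we obtain functions $\phi_i,\psi_S$ such that every good entry is safe and satisfies

$$
\Big|\frac{\chi_{iS}}{\phi_i\psi_S}-1\Big|\le\frac\alpha2\quad\text{on }|z|\le1/4. \tag{6}
$$

The functions $\phi_i$ and $\psi_S$ are holomorphic and zero-free in $|z|<1/2$ whenever their row or column contains a good entry.

*Step 2: a forbidden pattern.* Put $t=2m+3$. We claim that there is no $t\times t$ subarray whose diagonal entries are unsafe and whose other entries are good. On such a subarray, define

$$
E_{iS}=\left(2\Big(\frac{\chi_{iS}}{\phi_i\psi_S}-1\Big),\ \frac{2\Psi_{iS}}{H\phi_i\psi_S}\right)\in\mathbb C\times X_i,
$$

and use the maximum of the two norms. At each point of $|z|<1/2$, the columns of $E$ span a space of dimension at most $m+1$. By (6) and safety, the off-diagonal entries have norm at most $\alpha$ on $|z|\le1/4$.

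Consider a diagonal entry at a point $|z|\le r$ that witnesses its being unsafe. If its first component has modulus less than $1$, then $|\chi/(\phi\psi)|>1/2$, and its second component has norm at least $1$. In either case the entry has norm at least $1$.

Apply to each row a linear functional of norm one that attains the norm of its diagonal entry at that point. After replacing $z$ by $z/4$, the resulting scalar matrix contradicts Lemma 3 for rank $m+1$.

*Step 3: counting.* This step follows the inference argument of [13]. For a set $X$ of rows, let $\operatorname{cl}(X)$ be the set of rows $i$ for which no column is both good on all of $X$ and unsafe at $i$. The set $\operatorname{cl}(X)$ contains $X$ and increases with $X$.

By Step 2, every set $Y$ of $t$ rows contains some $i\in\operatorname{cl}(Y\setminus\{i\})$. Consequently, in a set $Y$ of $2t$ rows, at least $t+1$ rows have this property. Otherwise, $t$ rows without it would contradict the previous sentence, by monotonicity.

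Let $G_S$ be the set of good rows in column $S$, and suppose that $|G_S|\ge2t$. Choose a random $2t$-subset $Y$ of $G_S$ and a random $i\in Y$. Then $i\in\operatorname{cl}(Y\setminus\{i\})$ with probability at least $1/2$. Hence some $X\subset G_S$ of size $2t-1$ has $|\operatorname{cl}(X)|\ge|G_S|/2$. Column $S$ is good on $X$ and unsafe on $S$, so $S\cap\operatorname{cl}(X)=\emptyset$.

Now take $S$ uniformly at random. By Step 1, $|G_S|\ge c_mn/2$ with probability at least $c_m/2$. If $c_mn/2\ge2t$, each such $S$ misses a set $\operatorname{cl}(X)$ of size at least $c_mn/4$. There are at most $n^{2t}$ choices of $X$, so

$$
c_m/2\le n^{2t}\,2^{-c_mn/4}.
$$

This bounds $n$ in terms of $m$. ∎

The following consequence is the disambiguation theorem of [14]. We include its proof.

**Lemma 4:** For an array of rank at most $m$ with $n$ rows, there is a family of at most $(n+1)^{d_m\log_2(n+1)}$ sets of rows such that, for every column, some member contains all its unsafe rows and none of its safe rows.

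*Proof:* Let $\nu(\mathcal J)$ be the number of sets of rows shattered by a set $\mathcal J$ of columns. For nonempty $\mathcal J$, Proposition 1 gives $1\le\nu(\mathcal J)\le(n+1)^{d_m}$.

If $\mathcal J^+$ and $\mathcal J^-$ are the columns of $\mathcal J$ that are safe and unsafe at row $i$, then $\nu(\mathcal J^+)+\nu(\mathcal J^-)\le\nu(\mathcal J)$. Indeed, a set shattered by either does not contain $i$, and a set shattered by both is still shattered by $\mathcal J$ after $i$ is added.

Given a column $j$, scan the rows in order, starting with $\mathcal J$ equal to the set of all columns. At each row, guess the label whose class has the larger $\nu$, breaking ties in a fixed way. If $j$ has the opposite label, record the row, correct the guess, and restrict $\mathcal J$ to the class containing $j$.

Each record at least halves $\nu$, so at most $d_m\log_2(n+1)$ rows are recorded. The records determine all the corrected guesses. The rows finally labeled unsafe form the required set. ∎

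### C. Counting the designs

Say that a design $(K,\ell)$ *accepts* a plant if $J_{1-\eta}\le\ell$, and *fails* on it if $J>(1+\eta)\ell$.

**Proposition 2:** There is $\kappa=\kappa(p,q)$ such that, for any $\eta\in(0,1)$ and any list of $n\ge2$ plants, there is a family $\mathcal E$ of subsets of $\{1,\dots,n\}$ with

$$
\ln|\mathcal E|\le\frac\kappa\eta\ln^2\frac n\eta
$$

and the following property. For every design, some $E\in\mathcal E$ contains all the plants on which it fails and none that it accepts.

*Proof:* Constants in this proof depend only on $p,q$. Index the plants by $i$ and the designs by $j=(K,\ell)$. Put

$$
\chi_{ij}=\det(I-\lambda A_{\rm cl}),\qquad F_{ij}=T/\ell,\qquad\Phi_{ij}=\chi_{ij}F_{ij}.
$$

Both $\chi_{ij}$ and $\Phi_{ij}$ are polynomial in $\lambda$. Let $X_i$ be the space of complex matrices of the size of $T$, with the Frobenius norm in the $H_2$ case and the spectral norm in the $H_\infty$ case.

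*Step 1: the rank.* Let $P_{11},P_{12},P_{21},P_{22}$ be the blocks of the plant transfer matrix. Set $\omega_0=\det(I-\lambda A)\det(I-\lambda A_K)$. Schur complements give the rational identities

$$
\chi=\omega_0\det\left(\begin{bmatrix}I&-P_{22}\end{bmatrix}\begin{bmatrix}I\\K\end{bmatrix}\right),
$$

$$
\chi T_{ab}=\omega_0\det\left(
\begin{bmatrix}I&-P_{22}&(P_{21})_{\cdot b}\\0&-(P_{12})_{a\cdot}&(P_{11})_{ab}\end{bmatrix}
\begin{bmatrix}I&0\\K&0\\0&1\end{bmatrix}\right).
$$

Let $v_K$ be the vector of maximal minors of $\begin{bmatrix}I\\K\end{bmatrix}$, multiplied by $\det(I-\lambda A_K)$. By the Cauchy–Binet formula, both expressions are linear in $v_K$, with coefficients depending only on the plant and $\lambda$. Thus $(\chi_{ij},\Phi_{ij})$ is linear in $(v_K,v_K/\ell)$, and the columns span a space of dimension at most

$$
m=2\binom{p+q}{q}.
$$

Any one minor of the array involves only finitely many open-loop poles. By continuity, the rank bound holds at every $\lambda$.

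*Step 2: stability and a coarse bound.* Put $R_1=1+\eta/4$, $R_2=1+\eta/2$ and $B_0=\sqrt{2/\eta}$. If $j$ accepts $i$, then $\chi_{ij}\ne0$ and $\|F_{ij}\|\le B_0$ on $|\lambda|\le R_2$. For $H_\infty$ this follows from the maximum principle. For $H_2$ it follows from the Cauchy–Schwarz inequality and $1-(1-\eta)^2R_2^2\ge\eta/2$.

Cover $|\lambda|\le R_1$ by $O(1/\eta)$ discs of the form

$$
|\lambda-\lambda_0|\le r(R_2-|\lambda_0|),\qquad|\lambda_0|\le R_1.
$$

This is possible because the points at distance between $h$ and $2h$ from the circle $|\lambda|=R_2$ need $O(1/h)$ such discs, and we sum over $h=\eta/4,\eta/2,\eta,\dots$.

For each center, apply Lemma 4 to the array $(\chi_{ij},\Phi_{ij}/B_0)$ in the variable $z$ given by $\lambda=\lambda_0+(R_2-|\lambda_0|)z$. Accepted entries are safe. Let $U_j$ be the complement of the union of the sets supplied for column $j$. Then $U_j$ contains all the plants accepted by $j$, and for $i\in U_j$ no entry is unsafe. Therefore

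$$
\chi_{ij}\ne0,\qquad\|F_{ij}\|\le B:=HB_0\qquad\text{on }|\lambda|\le R_1,\quad i\in U_j. \tag{7}
$$

There are at most $\exp(O(\eta^{-1}\ln^2n))$ possibilities for $U_j$.

*Step 3: finitely many frequencies.* Set

$$
L=\left\lceil\frac{\ln(40B/\eta^2)}{\ln R_1}\right\rceil,\qquad\theta=\frac{\eta}{4mL}.
$$

Fix an $L$-th root of unity $\omega$. By Step 1, the values $(\chi_{ij}(\omega),\Phi_{ij}(\omega))_i$ depend linearly on a vector $v_j\in\mathbb C^m$. For each $i$, the values $\Phi_{ij}(\omega)$ span a subspace of $X_i$ of dimension at most $m$. Choose an Auerbach basis of this subspace, that is, a basis of unit vectors whose coordinate functionals have norm one.

For each $i$, each coordinate functional $f$, and each integer $|a|\le B/\theta$, record whether

$$
\operatorname{Re}\big(f(\Phi_{ij}(\omega))\,\overline{\chi_{ij}(\omega)}\big)\ge a\theta\,|\chi_{ij}(\omega)|^2.
$$

Do the same for the imaginary part. These are $O(nB/\theta)$ homogeneous linear inequalities in the Hermitian matrix $v_jv_j^*$, which has $m^2$ real coordinates. By Sauer's lemma they have at most $(O(nB/\theta))^{m^2}$ joint outcomes.

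The *signature* of $j$ consists of $U_j$ and the records at all $L$ roots. Since $L=O(\eta^{-1}\ln(2/\eta))$, the logarithm of the number of signatures is $O(\eta^{-1}\ln^2(n/\eta))$.

*Step 4: equal signatures give close costs.* Suppose that $j,j'$ have the same signature and $i\in U_j$. Put

$$
G=F_{ij}-F_{ij'}=\sum_{t\ge0}G_t\lambda^t.
$$

By (7), $\|G_t\|\le2BR_1^{-t}$. By the records, $\|G(\omega)\|\le2m\theta$ at every $L$-th root of unity. The discrete Fourier transform then gives $\|G_t+G_{t+L}+\cdots\|\le2m\theta$ for $0\le t<L$. Hence

$$
\sum_{t\ge0}\|G_t\|\le2mL\theta+2\sum_{t\ge L}\|G_t\|
\le2mL\theta+\frac{20B}{\eta}R_1^{-L}\le\eta. \tag{8}
$$

This bounds the $H_2$ or $H_\infty$ norm of $G$ by $\eta$.

For each signature, let $E$ be the set of plants accepted by no design with that signature. If $j$ has that signature, it accepts no member of $E$. If $i\notin E$, some $j'$ with the same signature accepts $i$, so $i\in U_{j'}=U_j$. By (7), the loop formed by $i$ and $j$ is stable. By (8), its cost divided by $\ell$ is at most $1+\eta$. Thus $j$ does not fail on $i$. ∎

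### D. Proofs of Theorems 1 and 2

*Proof of Theorem 1:* We use the standard double-sample argument, in its margin form [16]. Let $\mathcal B$ be the event that some feasible design violates (2). Draw a second independent sample of size $N$.

Given a first sample in $\mathcal B$, such a design fails on at least $N\gamma-N\epsilon/2=k+N\epsilon/2$ plants of the second sample, except with probability at most $\exp(-N\epsilon^2/(8\gamma))$. This is Chernoff's bound, and by (1) it is at most $1/2$.

Condition on the $N$ unordered pairs formed by corresponding members of the two samples. Apply Proposition 2 to these $2N$ plants. The two samples are recovered by ordering each pair independently at random. When the preceding events occur, some $E\in\mathcal E$ has $a\le k$ members in the first sample and $b\ge k+N\epsilon/2$ members in the second. Then

$$
\frac{(b-a)^2}{|E|}\ge\frac{(N\epsilon/2)^2}{2k+N\epsilon/2}\ge\frac{N\epsilon^2}{8\gamma}.
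$$

For a fixed $E$, the difference $b-a$ is a sum of at most $|E|$ independent random signs. By Hoeffding's inequality, the probability that it is positive and this large is at most $\exp(-N\epsilon^2/(16\gamma))$. A union bound gives

$$
\mathbb P(\mathcal B)\le2\exp\Big(\frac\kappa\eta\ln^2\frac{2N}\eta-\frac{N\epsilon^2}{16\gamma}\Big)\le\beta. \qquad∎
$$

*Proof of Theorem 2:* We may assume that $\ell^*_{\gamma-2\epsilon}$ is finite. Fix $\ell>\ell^*_{\gamma-2\epsilon}$ and a controller in the class with $\Pr\{J_{1-\eta}>\ell\}\le\gamma-2\epsilon$.

By Bernstein's inequality, this design violates more than $k=N(\gamma-\epsilon)$ sampled constraints with probability at most $\exp(-N\epsilon^2/(2\gamma))\le\beta$. Thus $\ell^*_{N,k}\le\ell$ with probability at least $1-\beta$. Let $\ell$ decrease to $\ell^*_{\gamma-2\epsilon}$. ∎
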